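# Propensity score with factor loadings: how long must the pre-treatment period be when errors are serially dependent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting on latent factor loadings requires each unit's loadings to be learned from its pre-treatment history. We determine the order of the length $T$ that this history must have for root-$N$ inference on the average treatment effect on the treated (ATT). Units are independent, loadings and factors are bounded and nondegenerate, and the propensity score is logistic. There is no model for the post-treatment mean. Errors have unknown unit-specific laws and are strongly mixing at a regularly decaying rate. Outcomes are bounded, or sub-Gaussian for exponential-type rates. If $\ell(x)$ is the lag at which the mixing rate falls to $x$, the critical length is

$$
T_N^*=\sum_{j=1}^{K}\ell\big(N^{-1/(2j)}\big),\qquad K\asymp\frac{\log N}{\log\log N}.
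$$

If $T/T_N^*\to\infty$ and $T$ is at most polynomial in $N$, an explicit weighting estimator is asymptotically equivalent to the one that observes the loadings. If $T/T_N^*\to0$, no estimator is uniformly root-$N$ consistent, even with stationary errors and with the factors and propensity coefficients known. Under geometric mixing the critical length is of order $\log N\,\log\log N$.

## 1 Introduction

Firms choose how to respond to a policy such as the Paris Agreement, and the characteristics behind that choice are rarely recorded. Forino, Mercatanti and Morelli (2025) propose to recover them from past outcomes. They estimate factor loadings by principal components, following Bai and Ng (2013), fit a logistic propensity score to the estimates, and reweight the controls. The approach needs no model for the post-treatment outcome, and it is meant to tolerate weakly dependent errors. Their main theorem states that, for the ATT, estimating the loadings is asymptotically as good as observing them. We call this *oracle inference*. Their rate condition, $N,T\to\infty$ with $\sqrt T/N\to0$, lets $T$ grow arbitrarily slowly. In this paper we ask how long the history really has to be.

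Existing answers fall into three groups. Methods for fixed $T$ use a linear model for the post-treatment outcome (Imbens, Kallus and Mao, 2021; Callaway and Karami, 2023), exact conditional independence between blocks of periods (Ishimaru, 2026), or measurement errors independent of the confounders (Wen and Yan, 2024). Methods for long panels cover models that are in several respects richer than ours, but they let $T$ grow like a power of $N$ (Feng, 2021; Arkhangelsky and Hirshberg, 2023; Deaner, Hsiang and Zeleneev, 2025).

The third group concerns incidental parameters. Bias corrections of fixed order lower the required power of $N$ (Hahn and Kuersteiner, 2011; Dhaene and Jochmans, 2015; Okui and Yanagi, 2019; Bonhomme, Jochmans and Weidner, 2024). Beyhum, Dhaene, Pakel and Weidner (2026) obtain a bias that is exponentially small in $T$ when the law of the data given the fixed effect is specified. None of these results gives the shortest admissible panel when serial dependence is of unknown form.

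We make two contributions, under the assumptions of Section 3. First, we construct weights that deliver oracle inference when $T$ is of larger order than $T_N^*$. They come from running Newton's iteration on a Cantor-like arrangement of the pre-treatment periods. Second, we prove that no estimator can do with a history of smaller order. One formula covers polynomial, stretched-exponential, geometric and faster mixing rates. A lower bound on the growth of $T$ is therefore unavoidable in this model, but under geometric mixing it is only $\log N\log\log N$.

Several ingredients come from earlier work.

- Conditionally unbiased weights for mismeasured confounders are studied by McCaffrey, Lockwood and Setodji (2013), and logistic estimating equations based on replicates by Huang and Wang (2001).
- The Newton iteration for a reciprocal is associated with Schulz (1933).
- Merlevède, Peligrad and Rio (2009) use Cantor-like blocks to prove concentration inequalities for mixing sequences.
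- The lower bound uses the familiar duality between bias and pairs of priors (see Polyanskiy and Wu, 2019). It also uses an induction from the theory of the local lemma (Shearer, 1985; Scott and Sokal, 2005).

Section 2 explains the obstacle and defines the critical length. Section 3 presents the model and the estimator. Section 4 gives the lower bound and the resulting threshold. Section 5 concludes. All proofs are in the Appendix.

## 2 Serial dependence and the critical length

Suppose for a moment that $Y_{i,t}=\lambda_i+\xi_{i,t}$ and that the correct weight is $e^{\lambda_i}$. With Gaussian errors, the plug-in weight $e^{\bar Y_i}$ has mean $e^{\lambda_i}\exp\{\operatorname{Var}(\bar\xi_i)/2\}$. The distortion is typically of order $1/T$. It differs across units, so normalizing the weights does not remove it. The plug-in approach therefore needs $T\gg\sqrt N$ in general.

With independent errors, a product of $a$ distinct observations is unbiased for $\lambda_i^a$ (Halmos, 1946). About $\log N/\log\log N$ terms of the exponential series then give accuracy $N^{-1/2}$. With dependent errors, the obvious repair is to space the observations until they are independent to accuracy $N^{-1/2}$. Under geometric mixing this uses $(\log N)^2/\log\log N$ periods. We show that most of the gaps can be much shorter: the $j$th longest only has to reduce dependence to roughly $N^{-1/(2j)}$.

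Let $\varphi:\{1,2,\dots\}\to[0,1]$ be a nonincreasing mixing rate. Throughout, we assume that for some integer $D\ge2$,

$$
\varphi(Dh)\le\varphi(h)/2\quad\text{for all }h. \tag{2.1}
$$

Put $\ell(x)=\min\{h\ge1:\varphi(h)\le x\}$. By (2.1), for $0<x\le1$,

$$
\ell(x/2)\le D\,\ell(x),\qquad \ell(x)\le Dx^{-\kappa},\qquad \kappa=\log_2D. \tag{2.2}
$$

For $0<\epsilon\le e^{-8}$, let $L=\log(1/\epsilon)$ and $K=\lceil L/\log L\rceil$, and define

$$
T^*(\epsilon)=\sum_{j=1}^{K}\ell(\epsilon^{1/j}),\qquad T_N^*=T^*(N^{-1/2}). \tag{2.3}
$$

Direct summation gives Table 1.

**Table 1.** Order of the critical length.

| Mixing rate $\varphi(h)$ | Order of $T_N^*$ |
|---|---|
| $h^{-a}$, $a>0$ | $N^{1/(2a)}$ |
| $\exp(-h^\nu)$, $0<\nu<1$ | $(\log N)^{1/\nu}$ |
| Geometric: $\min(1,M\rho^h)$, $M\ge1$, $0<\rho<1$ | $\log N\,\log\log N$ |
| $\exp(-h^\nu)$, $\nu>1$ | $\log N/(\log\log N)^{1-1/\nu}$ |
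| Zero beyond a fixed lag | $\log N/\log\log N$ |

## 3 The methodology

### 3.1 Setup and assumptions

There are $T$ pre-treatment periods, and a binary treatment $Z_i$ is assigned at time $T+1$. Write $Y_i$ for the outcome observed at that time. The estimand is

$$
\tau^{ATT}=\tau_1-\tau_0,\qquad \tau_z=\mathbb E[Y_{i,T+1}(z)\mid Z_i=1].
$$

Each unit has a latent type $\vartheta_i$, which determines its loadings $\lambda_i\in\mathbb R^r$ and the law of its errors. The number of factors $r$ and a constant $B\ge1$ are fixed and known.

**Assumption 3.1.** *Sampling and stable unit treatment values.*

Units are independent and identically distributed. We observe $Z_i$, the outcome $Y_i=Y_{i,T+1}(Z_i)$, and $Y_{i,t}=Y_{i,t}(0)$ for $t\le T$.

**Assumption 3.2.** *Factor model.*

For $t\le T$,

$$
Y_{i,t}(0)=\lambda_i'F_t+\xi_{i,t},\qquad \mathbb E[\xi_{i,t}\mid\vartheta_i]=0.
$$

The factors are unknown and nonrandom. We require $|F_t|\le B$, $|\lambda_i|\le B$ and $\operatorname{Var}(\lambda_i)\succeq I_r/B$.

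Cut the history into consecutive windows of $r$ periods, and let $\mathbf F_j$ be the $r\times r$ matrix whose rows are the $F_t'$ in window $j$. We require that at least $T/B$ windows satisfy $\sigma_{\min}(\mathbf F_j)\ge1/B$. Their location is unknown.

**Assumption 3.3.** *Weak serial dependence.*

Given $\vartheta_i$, the sequence $Y_{i,1}(0),\dots,Y_{i,T+1}(0)$ is strongly mixing at rate $\varphi$. That is, $|P(E\cap E')-P(E)P(E')|\le\varphi(h)$ whenever $E$ depends on the periods up to $t$ and $E'$ on the periods from $t+h$ on. In addition, one of the following holds.

(a) Every potential outcome is bounded by $B$ in absolute value.

(b) Given $\vartheta_i$, every potential outcome has $L^p$ norm at most $B\sqrt p$ for all $p\ge1$, and $\varphi(Dh)\le\varphi(h)^2$ for all $h$.

The rate condition in (b) holds, for a suitable $D$, in every row of Table 1 except the first. Errors may be nonstationary, and their variances and dynamics may depend on the loadings.

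**Assumption 3.4.** *Latent ignorability.*

Given $\lambda_i$, the treatment $Z_i$ is independent of $\big(\vartheta_i,Y_{i,1}(0),\dots,Y_{i,T+1}(0),Y_{i,T+1}(1)\big)$.

Unlike the corresponding assumption of Forino et al., this one includes the pre-treatment errors. It rules out selection on past shocks.

**Assumption 3.5.** *Logistic propensity score.*

With $\bar\lambda_i=(1,\lambda_i')'$ and $e_i=P(Z_i=1\mid\lambda_i)$, the odds are $o_i=e_i/(1-e_i)=\exp(\beta'\bar\lambda_i)$, where $|\beta|\le B$.

If the loadings were observed, logistic maximum likelihood followed by Hájek weighting would have influence function

$$
I_i=\eta^{-1}\Big\{Z_i(Y_i-\tau_1)-(1-Z_i)o_i(Y_i-\tau_0)-H_\beta'E_{\beta\beta}^{-1}\bar\lambda_i(Z_i-e_i)\Big\}. \tag{3.1}
$$

Here $\eta=\mathbb E Z_i$, $H_\beta=\mathbb E[(1-Z_i)o_i(Y_i-\tau_0)\bar\lambda_i]$ and $E_{\beta\beta}=\mathbb E[e_i(1-e_i)\bar\lambda_i\bar\lambda_i']$. This is the influence function in the theorem of Forino et al., with an intercept added.

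### 3.2 Estimation strategy

Choose a positive sequence $\epsilon_N=o(N^{-1/2})$. Let $k=2^n$ be the smallest power of two that is at least $\log N/\log\log N$. Define gaps and block lengths by

$$
g_0=D\,\ell(\epsilon_N),\qquad g_d=\ell\big(N^{-2^{-d}}\big)\ \ (1\le d<n),\qquad m_d=\lceil4^{-d}k\rceil\ \ (0\le d<n).
$$

The estimator has three steps. If any of them is undefined, set the estimator to zero.

**First step: repeated measurements of the loadings.** Set aside a pilot sample of $\lceil N^{3/4}\rceil$ units. Let $\mathbf Y_{i,j}\in\mathbb R^r$ collect the outcomes in window $j$, and let $\hat C_{j,j_0}$ be the pilot average of $\mathbf Y_{i,j}\mathbf Y_{i,j_0}'$. Given $j_0$, retain the windows $j\ge j_0+g_0$ with $\sigma_{\min}(\hat C_{j,j_0})\ge B^{-3}/2$. Choose $j_0$ so as to retain as many windows as possible.

For each remaining unit, the *measurements* are the vectors $\hat C_{j,j_0}^{-1}\mathbf Y_{i,j}$ from the retained windows, in time order. From now on, $\mathbb E_N$ denotes the average over non-pilot units.

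**Second step: the weights.** Take a complete binary tree with nodes at depths $0,\dots,n-1$, and assign measurements to it recursively. A subtree whose top node $v$ has depth $d$ occupies, in order,

$$
\text{left subtree}\ \mid\ g_d\text{ skipped}\ \mid\ m_d\text{ assigned to }v\ \mid\ g_d\text{ skipped}\ \mid\ \text{right subtree}.
$$

Subtrees at depth $n$ are empty. Before the tree, place an extra block of $m_0$ measurements followed by $g_0$ skipped ones. After the tree, skip $g_0$ more.

In each block, average the measurements, project the average onto the ball of radius $k^{2/3}$, and append a leading 1. Call the result $\hat\lambda_{i,v}$ for node $v$, and $\check\lambda_i$ for the extra block.

For a candidate coefficient $b$, put $x_v=b'\hat\lambda_{i,v}$. Define polynomials in $z$ by setting $G=1$ on empty subtrees and

$$
G_v=G_{v0}+G_{v1}-(1-zx_v)\,G_{v0}G_{v1}, \tag{3.2}
$$

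where $v0$ and $v1$ are the subtrees below $v$. If the polynomial at the root is $\sum_a\gamma_az^a$, the weight of unit $i$ is

$$
W_i(b)=\sum_a\gamma_a/a!. \tag{3.3}
$$

**Third step: the propensity score and the ATT.** Let $\hat\beta$ minimize $|\mathbb E_N\hat S_i(b)|$ over $\Theta=\{b:|b|\le4rB^4\}$, where

$$
\hat S_i(b)=\frac{\check\lambda_i}{1+\exp(b'\check\lambda_i)}\,\big\{Z_i-(1-Z_i)W_i(b)\big\}.
$$

The estimator is

$$
\hat\tau^{ATT}=\hat\tau_1-\hat\tau_0=\frac{\mathbb E_N[Z_iY_i]}{\mathbb E_N[Z_i]}-\frac{\mathbb E_N[(1-Z_i)W_i(\hat\beta)Y_i]}{\mathbb E_N[(1-Z_i)W_i(\hat\beta)]}.
$$

**Theorem 3.1.** *There is a constant $C$, depending only on $r$, $B$ and $D$, with the following property. Suppose that $\epsilon_N=o(N^{-1/2})$, $T\ge C\,T^*(\epsilon_N)$ and $\log T=O(\log N)$. Then, along every sequence of populations satisfying Assumptions 3.1–3.5,*

$$
\sqrt N\big(\hat\tau^{ATT}-\tau^{ATT}\big)=\frac1{\sqrt N}\sum_{i=1}^NI_i+o_p(1). \tag{3.4}
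$$

*The variance estimator of Appendix A.2 satisfies $\hat V-\mathbb E I_i^2\to_p0$. If $\mathbb EI_i^2$ is bounded away from zero, then $\sqrt{N/\hat V}\,(\hat\tau^{ATT}-\tau^{ATT})\to_d\mathcal N(0,1)$.*

**Remark 3.1** (Why short gaps are harmless). Suppose that $x_v$ has mean $\mu$ and that the three inputs of (3.2) are independent. Then

$$
1-(1-z\mu)\mathbb EG_v=\{1-(1-z\mu)\mathbb EG_{v0}\}\{1-(1-z\mu)\mathbb EG_{v1}\}.
$$

Thus $G_v$ estimates $(1-z\mu)^{-1}$, and (3.3) converts this into an estimate of $e^\mu$. The relative biases of the two subtrees multiply, whatever their source. A bias caused by dependence at depth $d$ is squared $d$ times on its way to the root.

Under geometric mixing, each level has twice as many gaps as the level above, and they are half as long. Each of the roughly $\log_2\log N$ levels therefore costs order $\log N$ periods.

**Remark 3.2** (Unknown mixing rate). The proof is unchanged if the gaps are lengthened, provided that the layout fits. For a small $c>0$ depending on $B$, take

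$$
g_d=\lceil cT2^{-d}\omega_d\rceil,\qquad \omega_d=n^{-1}+(d+1)^{-2}+(n-d)^{-2}.
$$

This layout fits because $\sum_d\omega_d\le5$. In each row of Table 1, $2^d\ell(N^{-2^{-d}})=O(\omega_dT_N^*)$ uniformly in $1\le d<n$. Hence one estimator, which does not use $\varphi$, satisfies Theorem 3.1 for all those rates, with $C$ now depending on the rate.

## 4 The shortest admissible history

Two populations are *observationally equivalent* if they give the same law to $(Y_{i,1},\dots,Y_{i,T},Z_i,Y_i)$.

**Theorem 4.1.** *Let $B$ be sufficiently large in terms of $r$. There is a constant $c>0$, depending only on $D$, with the following property. If $0<\epsilon\le e^{-8}$ and $r\le T\le c\,T^*(\epsilon)$, then two observationally equivalent populations satisfying Assumptions 3.1–3.5 have ATTs that differ by at least $\epsilon$.*

*Their outcomes are bounded, and their errors are strictly stationary given the type. They have the same factors, the same $\beta$, and the same joint law of types, histories and treatment.*

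The obstruction is thus a failure of identification, and it applies to every estimator. The two theorems combine as follows, with $B$ as in Theorem 4.1.

**Corollary 4.1.** *Consider the populations satisfying Assumptions 3.1–3.5, with $T\ge r$ and $\log T=O(\log N)$.*

1. *If $T/T_N^*\to\infty$, then (3.4) holds along every sequence of such populations, for a suitable $\epsilon_N$.*
2. *If $T/T_N^*\to0$, then no estimator of the ATT is uniformly root-$N$ consistent.*
3. *Suppose that $\varphi(Dh)\le\varphi(h)^2$ for all $h$. Then $T\ge C'T_N^*$ suffices in part 1, for a constant $C'$. If instead $T\le c'T_N^*$, for a constant $c'>0$, then for large $N$ every estimator errs by at least $N^{-1/4}/2$ with probability at least $1/2$ in some population.*

**Corollary 4.2.** *Let $\Delta(T)$ be the supremum of the difference in ATT between observationally equivalent populations satisfying Assumptions 3.1–3.5. For a geometric rate $\varphi$, as $T\to\infty$,*

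$$
\log\{1/\Delta(T)\}\asymp T/\log T.
$$

In the worst case, therefore, the identified set does not shrink exponentially in $T$, although the dependence decays exponentially.

## 5 Conclusion

In the model of Section 3, the history needed for oracle inference is the sum of mixing times (2.3). For polynomial mixing, one long gap dominates the sum. For geometric mixing, all scales contribute equally, which produces the factor $\log\log N$.

The results have limitations. The threshold is determined in order only, and we have not studied finite-sample performance. The weights can be negative. Units are independent, whereas Forino et al. also consider cross-sectional dependence. Finally, the lower bound lets error laws vary across units together with the loadings and the final outcome. A common error law, or a linear model for the final outcome, can permit shorter panels.

## A Appendix

### A.1 Proof of Theorem 3.1

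Constants $C$ and $c$ depend only on $r$, $B$ and $D$, and may change from line to line. We write $\epsilon=\epsilon_N$ and take $N$ large. In Lemmas A.1 and A.3, $\mathbb E_\vartheta$ and $\|\cdot\|_p$ are conditional on the pilot sample and on the unit's type, and all bounds are uniform in the type.

Let real variables $U$ and $V$ be measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. Then

$$
|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty,\qquad |\operatorname{Cov}(U,V)|\le8\alpha^{1/2}\|U\|_4\|V\|_4 \tag{A.1}
$$

(Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). We have $\varphi(g_0)\le\epsilon$ in case (a) of Assumption 3.3, and $\varphi(g_0)\le\epsilon^2$ in case (b). So, for variables on opposite sides of a gap $g_0$,

$$
|\operatorname{Cov}_\vartheta(U,V)|\le8\epsilon\|U\|_*\|V\|_*, \tag{A.2}
$$

where $\|\cdot\|_*$ is the $L^\infty$ norm in case (a) and the $L^4$ norm in case (b). Given the pilot and the type, the sequence of measurements followed by $Y_{i,T+1}(0)$ is still mixing at rate $\varphi$.

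**Lemma A.1.** *With probability tending to one, the pilot sample is such that the layout fits and the following holds. There is a matrix $Q$, with $\|Q\|\le C$ and $\|Q^{-1}\|\le2\sqrt rB^3$, such that $\tilde\lambda=(1,(Q\lambda)')'$ satisfies:*

1. *$|\mathbb E_\vartheta\hat\lambda_v-\tilde\lambda|$ is at most $CN^{-1/3}$ at every node, and at most $C/N$ at the root.*
2. *$\|\hat\lambda_v\|_p\le C\sqrt p$ for all $p\ge1$, and $|\hat\lambda_v|\le C$ in case (a).*
3. *$\|\hat\lambda_v-\tilde\lambda\|_p\to0$ for fixed $p$ and nodes of fixed depth.*

*Parts 2 and 3 also hold for $\check\lambda$.*

*Proof.* Let $\Sigma=\mathbb E\lambda\lambda'$. By (A.2), $\mathbb E\hat C_{j,j_0}=\mathbf F_j\Sigma\mathbf F_{j_0}'+O(\epsilon)$ for $j\ge j_0+g_0$. Products of two outcomes are sub-exponential. Bernstein's inequality therefore shows that, with probability at least $1-CT^2\exp(-cN^{1/12})$,

$$
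\|\hat C_{j,j_0}-\mathbf F_j\Sigma\mathbf F_{j_0}'\|\le N^{-1/3}\quad\text{for all }j_0\text{ and all }j\ge j_0+g_0.
$$

Work on this event. If both windows have smallest singular value at least $1/B$, then $\sigma_{\min}(\mathbf F_j\Sigma\mathbf F_{j_0}')\ge B^{-3}$. Considering the first such window as a candidate for $j_0$ shows that at least $T/B-g_0$ windows are retained.

We next bound the length of the layout. The numbers $t_j=\ell(\epsilon^{1/j})$ are nonincreasing. Since $\epsilon\le N^{-1/2}$, we have $k\le CK$, and $g_d\le t_{2^{d-1}}$ for $d\ge1$. Hence

$$
\sum_{d=1}^{n-1}2^dg_d\le4\sum_{j\le k}t_j\le CT^*(\epsilon),\qquad \sum_{d=0}^{n-1}2^dm_d\le3k\le CT^*(\epsilon).
$$

Also $g_0\le DT^*(\epsilon)$. So the layout fits if the constant in the theorem is large enough.

For a retained window, $\sigma_{\min}(\mathbf F_j\Sigma\mathbf F_{j_0}')\ge B^{-3}/4$. Thus $Q_0=(\Sigma\mathbf F_{j_0}')^{-1}$ exists, with $\|Q_0\|\le C$ and $\|Q_0^{-1}\|\le\sqrt rB^3$. Moreover,

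$$
\hat C_{j,j_0}^{-1}\mathbf F_j=\hat C_{j,j_0}^{-1}(\mathbf F_j\Sigma\mathbf F_{j_0}')Q_0=Q_0+O(N^{-1/3}).
$$

Let $Q$ be the average of these matrices over the root block. Before projection, the root average has conditional mean exactly $Q\lambda$, and every block average has conditional mean $Q\lambda+O(N^{-1/3})$.

Part 2 follows from Minkowski's inequality. The block averages are sub-Gaussian, so the projection changes their means by at most $C\exp(-ck^{4/3})=o(1/N)$. This gives part 1.

By (A.1), each coordinate of an average of $m$ measurements has conditional variance at most $Cm^{-1}\{1+\sum_{h<m}\varphi(h)^{1/2}\}$. This tends to zero as $m\to\infty$, and $m_d\to\infty$ for fixed $d$. Part 3 follows for $p=2$, and then for all $p$ by part 2. ∎

**Lemma A.2.** *View $G_v$ as a polynomial in the variables $y_u=zx_u$. Let $[\![\cdot]\!]$ be the sum of the absolute coefficients of such a polynomial, with monomials of degree $a$ weighted by $8^{-a}$. Then $G_v$ has constant term 1, and $[\![G_v-1]\!]\le1/3$.*

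*Proof.* The norm is submultiplicative, and (3.2) can be written as

$$
G_v-1=-(G_{v0}-1)(G_{v1}-1)+y_vG_{v0}G_{v1}.
$$

The claim follows by induction, since $\frac19+\frac18\cdot\frac{16}9=\frac13$. ∎

In particular, $|G_v|\le4/3$ when all $|zx_u|\le1/8$. Also, $\gamma_a$ is a homogeneous polynomial of degree $a$ in the $x_u$, and its absolute coefficients sum to at most $8^a$.

Condition from now on on a pilot sample as in Lemma A.1. Define $\tilde\beta$ by $\tilde\beta'\tilde\lambda=\beta'\bar\lambda$. It lies in $\Theta$, at distance at least one from the boundary.

**Lemma A.3.** *The weights have the following properties.*

1. *$|\mathbb E_\vartheta W_i(\tilde\beta)-o_i|\le C(\epsilon+e^kN^{-0.6})=o(N^{-1/2})$.*
2. *For every fixed $p$, $\sup_{b\in\Theta}|W_i(b)-\exp(b'\tilde\lambda_i)|\to0$ in $L^p$. The same holds for the gradients in $b$.*

*Proof of part 1.* Put $x_v=\tilde\beta'\hat\lambda_v$. Let $x$ denote this variable at the root, and let $\mu=\mathbb E_\vartheta x$. Then $|\mu|\le C$ and $e^\mu=o_i+O(1/N)$.

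Take a complex $z$ with $|z|=1/k$. The projection ensures that $|zx_v|\le Ck^{-1/3}\le1/8$, so every $G_v$ is bounded by $4/3$. Define

$$
R_v=1-(1-z\mu)\mathbb E_\vartheta G_v.
$$

At a node of depth $d\ge1$, the factors $G_{v0}$, $1-zx_v$ and $G_{v1}$ occur in this order in time and are separated by gaps $g_d$. Apply the first inequality in (A.1) twice, to real and imaginary parts. Then replace $\mathbb E_\vartheta x_v$ by $\mu$, using Lemma A.1. The identity in Remark 3.1 gives

$$
|R_v|\le|R_{v0}||R_{v1}|+C\big(N^{-2^{-d}}+N^{-1/3}\big). \tag{A.3}
$$

We claim that

$$
|R_v|\le\tfrac12N^{-0.6\cdot2^{-d}}\quad\text{at every depth }1\le d\le n. \tag{A.4}
$$

At depth $n$ we have $|R_v|=|z\mu|\le C/k$, while $N^{-0.6/k}\ge(\log N)^{-0.6}$. So (A.4) holds there. Suppose that it holds at depth $d+1$. The product in (A.3) is then at most $\frac14N^{-0.6\cdot2^{-d}}$. The other term is at most

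$$
C\big(N^{-0.4/k}+N^{-1/30}\big)N^{-0.6\cdot2^{-d}}.
$$

The factor in parentheses does not depend on $d$, and it tends to zero because $k=o(\log N)$. This proves (A.4).

Now let $G$ be the root polynomial, and let $G_0$ and $G_1$ be those of its two subtrees. Define

$$
\bar G=\mathbb E_\vartheta G_0+\mathbb E_\vartheta G_1-(1-z\mu)\,\mathbb E_\vartheta G_0\,\mathbb E_\vartheta G_1=\sum_a\bar\gamma_az^a.
$$

Then $1-(1-z\mu)\bar G=R_0R_1$. By (A.4), $|\bar G-(1-z\mu)^{-1}|\le N^{-0.6}$ on the circle $|z|=1/k$. Cauchy's estimate gives $|\bar\gamma_a-\mu^a|\le k^aN^{-0.6}$, and therefore

$$
\Big|\sum_a\bar\gamma_a/a!-e^\mu\Big|\le e^kN^{-0.6}. \tag{A.5}
$$

It remains to compare $\bar\gamma_a$ with $\mathbb E_\vartheta\gamma_a$. By Lemma A.2, the monomials of degree $a$ in $(1-zx)G_0G_1$ have absolute coefficients summing to at most $2\cdot8^a$. Each is a product of a left factor, a root factor and a right factor, separated by gaps $g_0$. By Hölder's inequality and Lemma A.1, a product of $a'\le a$ node variables has $\|\cdot\|_*$ norm at most $(C\sqrt a)^{a'}$. Two applications of (A.2) give

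$$
|\mathbb E_\vartheta\gamma_a-\bar\gamma_a|\le\epsilon\,(C\sqrt a)^a.
$$

Since $\sum_a(C\sqrt a)^a/a!<\infty$, this and (A.5) prove part 1. The bound is $o(N^{-1/2})$ because $e^k=N^{o(1)}$.

*Proof of part 2.* Let $b$ range over the complex ball of radius $4rB^4+1$. By Lemma A.2 and Hölder's inequality,

$$
\big\|\sup_b|\gamma_a|\big\|_p\le(C\sqrt{pa})^a. \tag{A.6}
$$

Fix $a$ and choose $d$ with $2^d>a$. Replace $x_v$ by $b'\tilde\lambda$ at all nodes of depth less than $d$. After this replacement, (3.2) gives the exact identity

$$
1-(1-zb'\tilde\lambda)G=\prod_{v\text{ of depth }d}\big\{1-(1-zb'\tilde\lambda)G_v\big\}.
$$

Each of the $2^d$ factors vanishes at $z=0$. So the replacement turns $\gamma_a$ into $(b'\tilde\lambda)^a$.

By the coefficient bound and Hölder's inequality, the supremum over $b$ of the change in $\gamma_a$ has $L^p$ norm at most $C_{a,p}\max\|\hat\lambda_v-\tilde\lambda\|_{pa}$. The maximum is over nodes of depth less than $d$, and it tends to zero by Lemma A.1. The bound (A.6) allows us to sum over $a$ by dominated convergence. Cauchy's estimate in $b$ then gives the statement for gradients. ∎

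*Proof of the expansion (3.4).* Define the oracle functions

$$
S_i(b)=\frac{\tilde\lambda_i\{Z_i-(1-Z_i)e^{b'\tilde\lambda_i}\}}{1+e^{b'\tilde\lambda_i}},\qquad U_i(b)=(1-Z_i)e^{b'\tilde\lambda_i}(Y_i-\tau_0),
$$

and let $\hat U_i(b)=(1-Z_i)W_i(b)(Y_i-\tau_0)$. The function $S_i$ is the ordinary logistic score. By Lemmas A.1 and A.3, the suprema over $\Theta$ of $|\hat S_i-S_i|$, of $|\hat U_i-U_i|$, and of the corresponding differences of gradients tend to zero in $L^2$.

Let $h_i=\check\lambda_i/\{1+\exp(\tilde\beta'\check\lambda_i)\}$. Assumption 3.4 gives

$$
\mathbb E\hat S_i(\tilde\beta)=\mathbb E\big[(1-e_i)\,h_i\{o_i-W_i(\tilde\beta)\}\big],
$$

$$
\mathbb E\hat U_i(\tilde\beta)=\mathbb E\big[(1-e_i)\{W_i(\tilde\beta)-o_i\}\{Y_{i,T+1}(0)-\tau_0\}\big].
$$

The second line uses $\mathbb E[e_i\{Y_{i,T+1}(0)-\tau_0\}]=0$. Both $h_i$ and $Y_{i,T+1}(0)$ are separated from the tree by a gap $g_0$. Conditioning on the type and using (A.2) and Lemma A.3, we find that both expectations are $o(N^{-1/2})$.

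The oracle functions have mean zero at $\tilde\beta$. The differences between the feasible and oracle functions thus have mean $o(N^{-1/2})$ and variance $o(1)$. Hence

$$
\mathbb E_N\hat S_i(\tilde\beta)=\mathbb E_NS_i(\tilde\beta)+o_p(N^{-1/2}),\qquad \mathbb E_N\hat U_i(\tilde\beta)=\mathbb E_NU_i(\tilde\beta)+o_p(N^{-1/2}). \tag{A.7}
$$

Uniformly on $\Theta$, the Jacobian of $\mathbb E_N\hat S_i$ is within $o_p(1)$ of $\mathbb E\nabla S_i(b)$. The latter is at most $-cI$, because $Q\lambda$ is bounded and its variance is bounded below. So, with probability tending to one,

$$
|\mathbb E_N\hat S_i(b)-\mathbb E_N\hat S_i(\tilde\beta)|\ge c|b-\tilde\beta|\quad\text{for all }b\in\Theta.
$$

It follows that $\hat\beta-\tilde\beta=O_p(N^{-1/2})$. An interior minimizer at which the Jacobian is invertible solves $\mathbb E_N\hat S_i(\hat\beta)=0$.

Let $\tilde E$ and $\tilde H$ be $E_{\beta\beta}$ and $H_\beta$ with $\tilde\lambda$ in place of $\bar\lambda$. First-order expansions and (A.7) give

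$$
\hat\beta-\tilde\beta=\tilde E^{-1}\mathbb E_NS_i(\tilde\beta)+o_p(N^{-1/2}),
$$

$$
\hat\tau_0-\tau_0=\eta^{-1}\big\{\mathbb E_NU_i(\tilde\beta)+\tilde H'(\hat\beta-\tilde\beta)\big\}+o_p(N^{-1/2}).
$$

Here we used $\mathbb E_N[(1-Z_i)W_i(\hat\beta)]=\eta+o_p(1)$ and $\eta\ge c$. Also $\hat\tau_1-\tau_1=\eta^{-1}\mathbb E_N[Z_i(Y_i-\tau_1)]+o_p(N^{-1/2})$.

The quantity $\tilde H'\tilde E^{-1}S_i(\tilde\beta)$ does not depend on $Q$, so these expansions produce exactly (3.1). The pilot contains $o(N)$ units, and adding their $I_i$ changes the normalized sum by $o_p(1)$. This proves (3.4). The $I_i$ have bounded fourth moments, so Lyapunov's theorem gives the normal limit once $\hat V$ is shown to be consistent. ∎

### A.2 Feasible estimation of the asymptotic variance

Let $\hat\eta=\mathbb E_NZ_i$, $\hat E=-\mathbb E_N\nabla\hat S_i(\hat\beta)$ and $\hat H=\mathbb E_N[(1-Z_i)(Y_i-\hat\tau_0)\nabla W_i(\hat\beta)]$. Define $\hat V=\mathbb E_N\hat I_i^2$, where

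$$
\hat I_i=\hat\eta^{-1}\big\{Z_i(Y_i-\hat\tau_1)-(1-Z_i)W_i(\hat\beta)(Y_i-\hat\tau_0)-\hat H'\hat E^{-1}\hat S_i(\hat\beta)\big\}.
$$

The preceding proof shows that $\hat\eta,\hat\tau_0,\hat\tau_1,\hat\beta,\hat E,\hat H$ are within $o_p(1)$ of $\eta,\tau_0,\tau_1,\tilde\beta,\tilde E,\tilde H$. Together with the uniform $L^p$ approximations, this gives $\mathbb E_N(\hat I_i-I_i)^2=o_p(1)$. Since the $I_i$ have bounded fourth moments, $\hat V-\mathbb EI_i^2=o_p(1)$. ∎

### A.3 Proof of Theorem 4.1

Letters used for the estimator are free again in this subsection. Let $\mathcal P$ be the set of laws of strictly stationary $\{-1,1\}$-valued sequences that are strongly mixing at rate $\varphi$. For $P\in\mathcal P$, let $\mu(P)$ be the mean and $P^T$ the law of $T$ consecutive terms. Define

$$
\delta_T=\sup\Big\{\sum_jc_je^{\mu(P_j)}:\ \sum_j|c_j|\le1,\ \ \sum_jc_jP_j^T=0\Big\},
$$

where the supremum is over finite combinations of laws in $\mathcal P$. We prove two lower bounds on $\delta_T$. The first accounts for the longest gap in (2.3), and the second for all the others.

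**Lemma A.4.** $\delta_T\ge\varphi(5T)/40$.

*Proof.* Let $\omega_s$, $s\in\mathbb Z$, be independent Bernoulli variables with success probability $p=\varphi(5T)/(10T)$. Call $s$ a *seed* if $\omega_s=1$ and the previous $3T$ variables are zero. This has probability $q=p(1-p)^{3T}\ge0.7p$. For $a\in\{T,2T\}$, let $X_t=1$ if there is a seed in $\{t-a+1,\dots,t\}$, and let $X_t=-1$ otherwise. Call the resulting law $P_a$.

The mixing coefficient of $P_a$ vanishes at lags of at least $5T$. For shorter lags, set to zero the last $5T$ variables $\omega_s$ with $s\le t$. This changes $(X_s)_{s>t}$ with probability at most $5Tp$, and the modified future is independent of the past. The coefficient is therefore at most $10Tp=\varphi(5T)$. Hence $P_a\in\mathcal P$.

Seeds are more than $3T$ apart, so every run of equal signs has length at least $T$. A window of length $T$ thus contains at most one change of sign. Each pattern with one change has probability $q$, and the all-plus pattern has probability $(a-T+1)q$. With $u=Tq\le0.1$, it follows that

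$$
P_T^T-P_{2T}^T+uP_+^T-uP_-^T=0,
$$

where $P_\pm$ are the laws of the two constant sequences. The four means are $-1+2u$, $-1+4u$, $1$ and $-1$. The same combination of their exponentials is at least $u(e-e^{-1}-2e^{-0.6})\ge u$. The absolute coefficients sum to at most $2.2$, and $u\ge0.07\,\varphi(5T)$. ∎

**Lemma A.5.** *Let $T\ge2$, $2\le k\le T+1$ and $0<\zeta\le1$. If $k=T+1$, or if $\sum_{j\le k}\ell(\zeta^{1/j})>3T$, then $\delta_T\ge\zeta\,T^{-16k}$.*

*Proof.* Write $\delta=\delta_T$. We use the following consequence of Markov's polynomial inequality. If a polynomial of degree at most $n$ is bounded by $M$ on $[-u,u]$, then its $j$th coefficient is at most $M(n^2/u)^j/j!$ in absolute value.

*Step 1: duality.* On the space of finite combinations with $\sum c_jP_j^T=0$, equipped with the $\ell_1$ norm, the functional $\sum c_je^{\mu(P_j)}$ has norm $\delta$. By the Hahn–Banach theorem, it has an extension of the same norm to all finite combinations. The difference between $\sum c_je^{\mu(P_j)}$ and this extension depends only on $\sum c_jP_j^T$. Hence there is a function $f$ on $\{-1,1\}^T$ with

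$$
|\mathbb E_Pf-e^{\mu(P)}|\le\delta\quad\text{for all }P\in\mathcal P. \tag{A.8}
$$

Write $f(x)=\sum_Af_A\prod_{t\in A}x_t$. Expanding around $(\mu,\dots,\mu)$ gives

$$
f(x)=\sum_Sw_S(\mu)\prod_{t\in S}(x_t-\mu),\qquad w_S(\mu)=\sum_{A\supseteq S}f_A\,\mu^{|A|-|S|}.
$$

Applying (A.8) to independent sequences gives $|w_\emptyset(\mu)-e^\mu|\le\delta$ for $|\mu|\le1/2$. Compare $w_\emptyset$ with the Taylor polynomial of $e^\mu$ of degree $n=10T$. The Taylor remainder is at most $1/n!$, and $(2n^2)^k/n!\le1/4$. Markov's inequality yields

$$
\Big|\sum_{|A|=k}f_A-\frac1{k!}\Big|\le\frac{(200T^2)^k\delta+1/4}{k!}.
$$

If $\delta\ge(200T^2)^{-k}/4$, the lemma holds. Otherwise,

$$
\sum_{|A|=k}f_A\ge\frac1{2\,k!}. \tag{A.9}
$$

This is impossible when $k=T+1$, because the sum is then empty. So assume from now on that $k\le T$ and that (A.9) holds.

*Step 2: reduction to sets without isolated points.* Let $m=\lfloor(T-1)/(k-1)\rfloor$, so that $m\ge1$ and $km\le2T$. Let $\iota(A)=1$ if $A$ contains two points at distance at most $m$, and let $\iota(A)=0$ otherwise. Every $k$-element subset of $\{1,\dots,T\}$ has $\iota(A)=1$. By Möbius inversion,

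$$
\iota(A)=\sum_{S\subseteq A}c_S,\qquad c_S=\sum_{J\subseteq S}(-1)^{|S\setminus J|}\iota(J),\qquad |c_S|\le2^{|S|}.
$$

We have $c_\emptyset=0$. If some point of $S$ is farther than $m$ from all the others, the terms cancel in pairs and $c_S=0$.

Let $\mathcal S$ be the family of nonempty subsets of $\{1,\dots,T\}$ that have at most $k$ points and no such isolated point. Writing $[\mu^j]$ for the coefficient of $\mu^j$, we obtain

$$
\sum_{|A|=k}f_A=\sum_{S\in\mathcal S}c_S\,[\mu^{k-|S|}]\,w_S(\mu). \tag{A.10}
$$

*Step 3: choosing a scale for each set.* For an integer $g\ge m$, cut $S\in\mathcal S$ wherever consecutive points are more than $g$ apart. Call the pieces *$g$-clusters*, and let $n_S(g)$ be their number. Each cluster has at least two points. We claim that, for some $g\ge m$,

$$
\varphi(g)^{n_S(g)}>\zeta. \tag{A.11}
$$

Put $\ell_j=\ell(\zeta^{1/j})$, which is nonincreasing in $j$. If (A.11) fails at $g$, then $\ell_{n_S(g)}\le g$, and so

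$$
\#\{j\le k:\ell_j>g\}\le n_S(g)-1.
$$

Suppose that it fails at every $g\ge m$, and sum over these $g$. The left sides add up to $\sum_{j\le k}(\ell_j-m)_+$. The right sides add up to at most the total length of the spacings of $S$, which is less than $T$. Hence $\sum_{j\le k}\ell_j\le T+km\le3T$, contrary to the hypothesis. This proves the claim.

Let $g(S)$ be the *smallest* $g\ge m$ satisfying (A.11). Since $n_S(g)=1$ for $g\ge T-1$, we have $g(S)\le T$. Say that $S'\subseteq\{1,\dots,T\}$ is equivalent to $S$ if its $g(S)$-clusters are, up to translation and order, those of $S$.

Such a set has $|S'|=|S|$. The pairs at distance at most $m$ form isomorphic graphs on $S$ and $S'$, so $S'\in\mathcal S$ and $c_{S'}=c_S$. Also $n_{S'}(g)=n_S(g)$ for $m\le g\le g(S)$, so minimality gives $g(S')=g(S)$. The equivalence classes therefore partition $\mathcal S$. There are at most $T^k$ of them.

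*Step 4: stationary laws that isolate one class.* Fix a class $\mathcal C$ with scale $g$. Let $\sigma_1,\dots,\sigma_p$ be its distinct cluster shapes, with multiplicities $n_1,\dots,n_p$. Take $|\mu|\le1/2$ and $u\in[-u_0,u_0]^p$, where $u_0=\varphi(g)/(20T^2)$.

For a finite $S\subset\mathbb Z$, let $u^S$ be a product over the $g$-clusters of $S$. A translate of $\sigma_i$ contributes $u_i$, and any other cluster contributes zero. For a finite $J\subset\mathbb Z$, define

$$
p_J(x)=\sum_{S\subseteq J}u^S\chi_S(x),\qquad \chi_S(x)=\prod_{t\in S}\frac{x_t-\mu}{2(1-\mu^2)}.
$$

Note that $|\chi_S|\le1$ and $p_\emptyset=1$. We show that the $p_J$ are the densities of a law in $\mathcal P$ with respect to independent signs of mean $\mu$.

Let $a=ku_0\le\varphi(g)/(20T)$. We prove by induction on $|J|$ that

$$
p_J>0\quad\text{and}\quad|p_J/p_{J\setminus\{t\}}-1|\le2a\quad\text{for all }t\in J. \tag{A.12}
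$$

Separating out the cluster that contains $t$ gives

$$
p_J=p_{J\setminus\{t\}}+\sum_\Gamma u^\Gamma\chi_\Gamma\,p_{J\setminus\Gamma^+}.
$$

The sum is over translates $\Gamma\subseteq J$ of the shapes that contain $t$, and there are at most $k$ of these. The set $\Gamma^+$ consists of the points within distance $g$ of $\Gamma$, and has at most $3T$ elements. By the induction hypothesis,

$$
0<p_{J\setminus\Gamma^+}\le(1-2a)^{-3T}p_{J\setminus\{t\}}\le2p_{J\setminus\{t\}}.
$$

This proves (A.12).

Integrating out $x_t$ turns $p_J$ into $p_{J\setminus\{t\}}$, and the definition is translation invariant. By Kolmogorov's extension theorem, the $p_J$ define a stationary law. Its mean is $\mu$, because every shape has at least two points and so $p_{\{t\}}=1$.

Now let $J$ lie to the left of $J'$. If their distance exceeds $g$, then $p_{J\cup J'}=p_Jp_{J'}$. So the mixing coefficient vanishes beyond lag $g$. In general, deleting at most $g\le T$ points from $J$ makes the distance exceed $g$. By (A.12),

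$$
\frac{p_{J\cup J'}}{p_Jp_{J'}}\ge\Big(\frac{1-2a}{1+2a}\Big)^T\ge1-4aT.
$$

The joint law is therefore within $4aT\le\varphi(g)$ of the product law in total variation. As $\varphi(g)\le\varphi(h)$ for $h\le g$, the law belongs to $\mathcal P$.

*Step 5: extracting coefficients.* For this law, (A.8) reads

$$
\Big|\sum_{S\subseteq\{1,\dots,T\}}u^S\,2^{-|S|}w_S(\mu)-e^\mu\Big|\le\delta.
$$

The expression inside is a polynomial in $u$ of degree at most $T$. Let $s\le k$ be the common size of the sets in $\mathcal C$. The coefficient of $\prod_iu_i^{n_i}$ is exactly $2^{-s}\sum_{S\in\mathcal C}w_S(\mu)$. Apply Markov's inequality in each $u_i$, and then (A.11). Since $\sum_in_i=n_S(g)\le k$, we get

$$
\Big|\sum_{S\in\mathcal C}w_S(\mu)\Big|\le2^k\delta\,(T^2/u_0)^{\sum_in_i}\le(40T^4)^k\,\delta/\zeta.
$$

This holds for all $|\mu|\le1/2$. Passing to the coefficient of $\mu^{k-s}$ costs a further factor of at most $(2T^2)^k$. Now sum over the classes in (A.10), using that $c_S$ is constant on each class and at most $2^k$ in absolute value. With (A.9), this gives

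$$
\frac1{2\,k!}\le(160T^7)^k\,\delta/\zeta.
$$

Since $k!\le T^k$, $T\ge2$ and $k\ge2$, we conclude that $\delta\ge\zeta T^{-16k}$. ∎

**Lemma A.6.** *If $0<\epsilon\le e^{-8}$ and $\delta_T<3\epsilon$, then $T^*(\epsilon)\le CT$, where $C$ depends only on $D$.*

*Proof.* As $\delta_T$ is nonincreasing in $T$, we may assume that $T\ge2$. Put $t_j=\ell(\epsilon^{1/j})$. Lemma A.4 gives $\varphi(5T)\le120\epsilon$, so $t_1\le5D^7T$ by (2.1).

Let $k=\lfloor L/(48\log T)\rfloor$ and $\zeta=\epsilon^{1/2}$. Then $\zeta T^{-16k}\ge\epsilon^{5/6}\ge3\epsilon$. If $k\ge T+1$, Lemma A.5 applied with $T+1$ in place of $k$ contradicts $\delta_T<3\epsilon$. If $2\le k\le T$, the same lemma forces $\sum_{j\le k}t_{2j}\le3T$. In all possible cases, including $k\le1$,

$$
\sum_{j\le2k+1}t_j\le3t_1+6T\le CT.
$$

Fix an integer $M\ge\max(4,2\kappa)$. The $t_j$ are nonincreasing, and $2k+1>L/(48\log T)$. So the terms with $j\le ML/\log T$ also add up to at most a constant times $T$.

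If $T\le L^2$, these terms include all $j\le K$, and the proof is complete. Otherwise $K\le L<\sqrt T$. By (2.2), each remaining term is then at most $\ell(T^{-1/M})\le D\sqrt T$, so their sum is at most $DT$. ∎

*Construction of the two populations.* If $c$ is small enough, Lemma A.6 gives $\delta_T\ge3\epsilon$. So there are laws $P_j\in\mathcal P$ with means $\mu_j$, and nonzero numbers $c_j$, such that

$$
\sum_j|c_j|=1,\qquad\sum_jc_jP_j^T=0,\qquad\sum_jc_je^{\mu_j}\ge e\,\epsilon.
$$

Give index $j$ the weight $\pi_j=|c_j|/2$. Add two further indices, with laws $P_\pm$, weights $1/4$ and $c_j=0$. Draw an index with probability proportional to $\pi_j(1+e^{\mu_j})$. Set $\lambda_1=\mu_j$, and let $\lambda_2,\dots,\lambda_r$ be independent fair signs. The type consists of the index and these signs. The two added indices keep $\operatorname{Var}(\lambda)$ bounded below by an absolute constant.

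Let the first coordinate of $F_t$ be 1. For $2\le l\le r$, let $F_{t,l}=1$ if $t\equiv l\pmod r$, and $F_{t,l}=0$ otherwise. All windows then have the same invertible factor matrix. Draw $(X_t)$ from $P_j$ and set

$$
Y_t(0)=X_t+\sum_{l\ge2}F_{t,l}\lambda_l,\qquad t\le T.
$$

The errors $X_t-\mu_j$ are stationary and mixing at rate $\varphi$. Draw $Z$ with odds $e^{\lambda_1}$, independently of everything else given $\lambda$. Among controls, index $j$ then has probability $\pi_j$.

Finally, put $Y_{T+1}(1)=0$. Put $Y_{T+1}(0)=\operatorname{sign}(c_j)$ in the first population and $Y_{T+1}(0)=-\operatorname{sign}(c_j)$ in the second, with $\operatorname{sign}(0)=0$. Assumptions 3.1–3.5 hold in both populations when $B$ is large enough.

The treated units have the same observed law in both populations. So do the controls, because

$$
\sum_{c_j>0}|c_j|P_j^T=\sum_{c_j<0}|c_j|P_j^T.
$$

The two counterfactual means are

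$$
\tau_0=\pm\frac{\sum_jc_je^{\mu_j}}{2\sum_j\pi_je^{\mu_j}}.
$$

Since $\sum_j\pi_je^{\mu_j}\le e$, they differ by at least $\epsilon$. ∎

### A.4 Proofs of the corollaries

*Corollary 4.1.* For each fixed $M>1$, (2.2) and the monotonicity of the summands give $T^*(\epsilon/M)\le C_MT^*(\epsilon)$. For part 1, apply Theorem 3.1 with $\epsilon_N=N^{-1/2}/M_N$, where $M_N\to\infty$ slowly enough. For part 2, apply Theorem 4.1 with $\epsilon=M_NN^{-1/2}$, again with $M_N\to\infty$ slowly enough. Any estimator has the same law in the two populations. In one of them, it therefore errs by at least $\epsilon/2$ with probability at least $1/2$.

In part 3 we have $\ell(x^2)\le D\ell(x)$, so $T^*(\epsilon^2)\le CT^*(\epsilon)$. Apply Theorem 3.1 with $\epsilon_N=1/N$, and Theorem 4.1 with $\epsilon=N^{-1/4}$. ∎

*Corollary 4.2.* For a geometric rate, $T^*(\epsilon)\asymp L\log L$. Theorem 4.1, with $L$ a large multiple of $T/\log T$, gives $\Delta(T)\ge\exp(-CT/\log T)$.

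For the reverse bound, take $N=\lceil\exp(cT/\log T)\rceil$ with $c$ small, and $\epsilon_N=1/N$. Theorem 3.1 then gives $\hat\tau^{ATT}-\tau^{ATT}=O_p(N^{-1/2})$ along every sequence of populations. The estimator has the same law in observationally equivalent populations, so $\Delta(T)=O(N^{-1/2})$. ∎
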